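# Discontinuous Multipliers and Purely Unrectifiable Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When discontinuous linear multipliers are admitted, an equality constraint whose derivative is injective at every feasible point supplies a multiplier for every cost function at every feasible point. The compact feasible sets of such constraints are determined, up to bi-Lipschitz equivalence, in infinite-dimensional Hilbert spaces, in $\ell_p$ for $1\le p<\infty$, and in Banach spaces with the Radon–Nikodým property and no finite cotype. They are exactly the compact purely 1-unrectifiable subsets, and the constraint may be taken quadratic, with a derivative of dense range. Up to the same equivalence, each compact purely 1-unrectifiable subset of Hilbert space occurs in every infinite-dimensional Banach space. A characterization of the Radon–Nikodým property is also obtained.

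**Key Words.** Discontinuous multipliers, Neustadt derivative, quadratic constraints, purely unrectifiable sets, Radon–Nikodým property.

## 1. Introduction

Bender (Ref. 1, Corollary 5.1) proved a multiplier rule for an equality constraint whose derivative need not have closed range. The multiplier is a linear functional which may be discontinuous. Examples 6.2 and 6.3 of that paper exhibit the discontinuity with the constraint

$$h(x)=(x_n^2-1/n^2),\qquad x\in\ell_2. \tag{1}$$

This constraint has a further property. Its derivative is injective at each feasible point, so the rule is satisfied by every cost function at every feasible point and excludes nothing. In finite dimensions, this can happen only on a discrete feasible set. For (1), the feasible set is a Cantor set. The question considered here is which feasible sets can behave in this way.

For compact sets in infinite-dimensional Hilbert space, and up to bi-Lipschitz equivalence, the only obstruction turns out to be a bi-Lipschitz copy of a subset of the line of positive measure. In its absence, quadratic constraints suffice (Theorem 4.1 and Corollary 5.1). The same answer holds in $\ell_p$, $1\le p<\infty$, and in spaces with the Radon–Nikodým property and no finite cotype. The obstruction is present for all constraints on a Banach space exactly when the space has the Radon–Nikodým property (Theorem 5.1). Noncompact feasible sets are not classified.

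The closest earlier results concern null sets of analytic maps. Douady (Ref. 2) realized every compact metric space, up to homeomorphism, as such a set in a Banach space. Pestov realized every complete metric space isometrically in a Banach space built for the purpose (Ref. 3), and up to homeomorphism in a Hilbert space (Ref. 4). Here the ambient space is prescribed, the metric is preserved up to constants, and the derivative is controlled at every feasible point. The main outside tool is a theorem of Aliaga, Gartland, Petitjean, and Procházka (Ref. 5).

## 2. Notation and Preliminary Results

Banach spaces are real. The algebraic and continuous duals of $Z$ are written $Z'$ and $Z^*$, and $N(h)$ is the null set of a map $h$. The first definition follows Ref. 1.

**Definition 2.1.** The *Neustadt derivative* of $h:X\to Z$ at $x$ is given by

$$Dh(x)k=\lim_{(\epsilon,k')\to(0^+,k)}[h(x+\epsilon k')-h(x)]/\epsilon ,$$

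provided the limit exists for every $k$. For $x\in S\subseteq X$, the *local cone* $\mathrm{LC}[S;x]$ consists of the limits of $\lambda_n(x_n-x)$ with $x_n\in S$ and $\lambda_n\uparrow\infty$.

**Remark 2.1.** A Fréchet derivative is a Neustadt derivative. If $x\in N(h)$ and $Dh(x)$ exists, the definitions give $\mathrm{LC}[N(h);x]\subseteq N[Dh(x)]$.

**Definition 2.2.** A map $h:X\to Z$ between Banach spaces is *rigid* if it has a linear and injective Neustadt derivative at every point of $N(h)$.

A set $S\subseteq X$ is a *Bender set* if $S=N(h)$ for a rigid continuous polynomial $h$ of degree at most two such that $Dh(x)$ has dense range for every $x\in S$.

The null set of (1) is a Bender set. The next observation explains the interest in rigid maps.

**Theorem 2.1.** Let $h$ have a linear Neustadt derivative at $x\in N(h)$. Then $Dh(x)$ is injective iff, for every $f:X\to R$ with a linear Neustadt derivative at $x$, there is $z'\in Z'$ such that

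$$Df(x)+z'Dh(x)=0 .$$

**Proof.** If $Dh(x)$ is injective, the equation defines $z'$ on its range, and any linear extension will do. If $Dh(x)k=0$ with $k\ne0$, no $z'$ exists for an $f\in X^*$ with $f(k)\neq0$. ∎

**Remark 2.2.** A rigid map satisfies the constraint qualification $N[Dh(x)]\subseteq \mathrm{LC}[N(h);x]$ of Ref. 1, Corollary 5.1. The dense range in Definition 2.2 rules out a nonzero continuous multiplier in which the cost has coefficient zero.

**Definition 2.3.** A metric space $(K,d)$ is *purely 1-unrectifiable* if it contains no bi-Lipschitz image of a compact subset of $R$ of positive measure.

A Lipschitz map $u$ from a compact metric space into a normed space is *flat* if, for every $\eta>0$, there is $r>0$ such that

$$\|u(a)-u(b)\|\le\eta\, d(a,b)\qquad\text{whenever } d(a,b)\le r .$$

The *distortion* of a bi-Lipschitz map $\Phi$ is $\operatorname{Lip}\Phi\cdot\operatorname{Lip}\Phi^{-1}$.

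Fix a base point in $K$. Let $\mathrm{Lip}_0(K)$ be the space of real Lipschitz functions vanishing there, normed by the Lipschitz constant, and let $\mathrm{lip}_0(K)$ be the subspace of flat functions. The closed span $\mathcal F(K)$ of the point evaluations in $\mathrm{Lip}_0(K)^*$ has dual $\mathrm{Lip}_0(K)$. The next theorem is taken from Ref. 5, Theorems A and B.

**Theorem 2.2.** If $K$ is compact and purely 1-unrectifiable, then restriction is an isometry of $\mathcal F(K)$ onto $\mathrm{lip}_0(K)^*$. Thus $\mathrm{lip}_0(K)^{**}=\mathrm{Lip}_0(K)$.

The last two theorems of this section are classical; see Refs. 6 and 7. The first is a weak form of the principle of local reflexivity. The second is Mazur's construction of basic sequences, carried out with blocks.

**Theorem 2.3.** Let $V$ be a Banach space, and let $G\subseteq V^{**}$ and $F\subseteq V^*$ be finite-dimensional subspaces. There is a linear map $T:G\to V$ with $\|T\|\le2$ and $\varphi(Tg)=g(\varphi)$ for all $g\in G$ and $\varphi\in F$.

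**Theorem 2.4.** Let $E_1,E_2,\dots$ be finite-dimensional normed spaces. Suppose that every closed subspace of finite codimension in $X$ contains a 2-isomorphic copy of each $E_k$. Then there are linear maps $T_k:E_k\to X$ with

$$\|v\|\le\|T_kv\|\le2\|v\|$$

whose ranges form a Schauder decomposition of their closed span, with coordinate projections of norm at most 4.

**Remark 2.3.** By Dvoretzky's theorem, the hypothesis holds if the $E_k$ are Euclidean and $X$ is infinite dimensional. By the Maurey–Pisier theorem, it holds for all $E_k$ if $X$ has no finite cotype.

## 3. Abstract Constructions

In this section, a set parametrized by flat coordinates is turned into a Bender set by adding further coordinates. First, a sequence of scalar equations is assembled into a single constraint.

**Lemma 3.1.** Let $X_0$ be a closed subspace of $X$, and let $p_1,p_2,\dots$ be continuous real polynomials of degree at most two on $X$. Suppose that

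$$S=\{x\in X_0: p_n(x)=0\text{ for all }n\}$$

is compact. Suppose also that, for every $x\in S$, the restrictions of the functionals $Dp_n(x)$ to $X_0$ are linearly independent and separate the points of $X_0$. Then $S$ is a Bender set.

**Proof.** After scaling, the homogeneous parts of each $p_n$ have norm at most 1, and $\|Dp_n(x)\|\le1$ on $S$. By independence and compactness, there are numbers $\delta_n>0$ such that

$$\Big\|\sum_{j\le n}b_j\,Dp_j(x)|_{X_0}\Big\|\ge\delta_n\max_{j\le n}|b_j|\qquad\text{for all }x\in S,\ b\in R^n .$$

Choose $c_j>0$ with $\sum_{j>n}c_j\le\delta_n/n$ for all $n\geq1$. With $Q:X\to X/X_0$ the quotient map, put

$$h(x)=\big(Qx,(c_np_n(x))_n\big)\in (X/X_0)\times\ell_2 .$$

Then $h$ is a rigid continuous polynomial of degree at most two, and $N(h)=S$.

Let $x\in S$, and let $(\varphi,z)\in (X/X_0)^*\times\ell_2$ annihilate the range of $Dh(x)$. Then $\sum z_jc_jDp_j(x)=0$ on $X_0$. Splitting this series after its $n$th term gives

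$$\delta_n c_m|z_m|\le\|z\|\,\delta_n/n\qquad\text{for } m\le n .$$

Letting $n\to\infty$ shows that $z=0$. It follows that $\varphi Q=0$, so $\varphi=0$ and the range is dense. ∎

**Remark 3.1.** The use of rapidly decreasing weights to strengthen linear independence goes back to Erdős and Straus (Ref. 8).

**Theorem 3.1.** Let $K$ be a compact metric space. Let $X_0$ be a closed subspace of $X$ with a Schauder decomposition

$$X_1,\ Re_1,\ X_2,\ Re_2,\ \dots,$$

where $0<\dim X_k<\infty$ and $\|e_n\|=1$. Let $g_k:K\to X_k$ be flat maps with $\sum\sup\|g_k\|<\infty$. Then there are Lipschitz functions $\psi_n:K\to R$ with

$$\sum(\sup|\psi_n|+\operatorname{Lip}\psi_n)\le1$$

such that the image of $\Phi=\sum g_k+\sum\psi_ne_n$ is a Bender set in $X$.

**Proof.** Put $\Phi_0=\sum g_k$. Let $e_n^*$ be the coefficient functional of $e_n$. Let $u_1,u_2,\dots$ be the coefficient functionals associated with bases of the spaces $X_k$, scaled so that $|u_i\Phi_0|\le1/2$ on $K$. Extend all these functionals to $X$ without increase of norm.

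On $X_0$, the $u_i$ and $e_n^*$ together are linearly independent and separate points. Moreover, $\sup\|e_n^*\|<\infty$, and each $u_i\Phi_0$ is flat. The set

$$C=\{(u_i\Phi_0(a))_i:a\in K\}$$

is compact in the product topology.

*Step 1. The equations.* Regard the $u_i$ as unknowns. Let $\mathcal Q$ be the countable family consisting of the polynomials $1-u_i^2$, together with all polynomials

$$\sum_{i\le n}(u_i-c_i)^2-c_0,\qquad c_0,\dots,c_n\text{ rational},$$

which are strictly positive on $C$. Every member of $\mathcal Q$ is strictly positive on $C$. If a sequence $u$ lies outside $C$, then by compactness some initial segment of $u$ lies outside the corresponding projection of $C$. Hence some member of $\mathcal Q$ is negative at $u$.

Introduce real unknowns $r_{q,j}$ for $q\in\mathcal Q$ and $j\ge1$, and complex unknowns $\zeta_{i,j}$ for $i\ge1$ and $j\ge0$. Write $s_i$ for $r_{q,1}$ when $q=1-u_i^2$. Consider the system

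$$r_{q,1}^2=q(u),\qquad r_{q,j+1}^2=r_{q,j}, \tag{2}$$

$$\zeta_{i,0}=u_i+\sqrt{-1}\,s_i,\qquad \zeta_{i,j+1}=\zeta_{i,j}^2 . \tag{3}$$

Equations (2) force $q(u)\ge0$ and $r_{q,j}\ge0$, and therefore $r_{q,j}=q(u)^{2^{-j}}$. Thus the system is solvable exactly when $u\in C$, and the solution is then unique.

Each unknown may now be viewed as a function on $K$. It is Lipschitz, because each $q$ is bounded away from zero on $C$.

*Step 2. The weights.* The function $\zeta_{i,0}$ is a smooth function of $u_i\Phi_0$, so it is flat. It has modulus 1, and $\zeta_{i,j}=\zeta_{i,0}^{2^j}$. Hence

$$|\zeta_{i,j}(a)-\zeta_{i,j}(b)|\le\min\{2,\ 2^j|\zeta_{i,0}(a)-\zeta_{i,0}(b)|\}.$$

If $\eta$ and $r$ are as in Definition 2.3 for $\zeta_{i,0}$, this gives $2^{-j}\operatorname{Lip}\zeta_{i,j}\le\max\{\eta,2^{1-j}/r\}$. Consequently,

$$2^{-j}\operatorname{Lip}\zeta_{i,j}\to0\qquad\text{as }j\to\infty . \tag{4}$$

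List the $r_{q,j}$ and the real and imaginary parts of the $\zeta_{i,j}$ as $y_1,y_2,\dots$. Weights $w_n>0$ will be chosen, the two parts of $\zeta_{i,j}$ receiving a common weight $w_{i,j}$, so that

$$\sum w_n(\sup|y_n|+\operatorname{Lip}y_n)\le1,\qquad \sup_j2^jw_{i,j}=\infty\quad\text{for every } i. \tag{5}$$

For each $i$, use (4) to find $j_1<j_2<\cdots$ with

$$l\,2^{-j_l}(1+\operatorname{Lip}\zeta_{i,j_l})\le2^{-i-l-2},$$

and set $w_{i,j_l}=l\,2^{-j_l}$. These weights contribute at most $1/2$ to the sum in (5). Take the remaining weights small enough to contribute at most $1/2$, and put $\psi_n=w_ny_n$.

*Step 3. The null set.* In the real form of (2) and (3), substitute $u_i(x)$ for $u_i$ and $e_n^*(x)/w_n$ for $y_n$. This produces countably many continuous polynomials of degree at most two on $X$.

By Step 1, a point of $X_0$ is a common zero iff it has the same coordinates as some $\Phi(a)$. So the set of common zeros in $X_0$ is $\Phi(K)$. This set is compact, since $\Phi$ is continuous.

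*Step 4. The derivatives.* Give rank 0 to $u_i$, rank $j$ to $r_{q,j}$, and rank $j+2$ to the two parts of $\zeta_{i,j}$. Each real equation has its own unknown $y_n$ on the left and only unknowns of lower rank on the right. When the equation is linearized at a solution, the coefficient of its own unknown is 1 or $2r_{q,j}$, and is not zero.

In a nontrivial finite combination of linearized equations, choose one of highest rank among those with nonzero coefficient. Its own unknown occurs in none of the others. The linearized equations are therefore linearly independent on $X_0$.

Suppose that $k\in X_0$ satisfies all of them. Write $\dot y_n=e_n^*(k)/w_n$, and define $\dot\zeta_{i,j}$ accordingly. By (3), $\dot\zeta_{i,j+1}=2\zeta_{i,j}\dot\zeta_{i,j}$, so

$$2^jw_{i,j}|\dot\zeta_{i,0}|=w_{i,j}|\dot\zeta_{i,j}|\le2\|k\|\sup_n\|e_n^*\| .$$

By (5), $\dot\zeta_{i,0}=0$. Its real part is $u_i(k)$, so $u_i(k)=0$ for every $i$. Induction on the rank now gives $\dot y_n=0$ for every $n$, and hence $k=0$. Lemma 3.1 completes the proof. ∎

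## 4. Applications of Theorem 3.1

The coordinates of a given purely 1-unrectifiable set need not be flat. The next two lemmas replace them with flat coordinates which carry the same metric information.

**Lemma 4.1.** Let $K$ be compact and purely 1-unrectifiable, and let $E$ be a finite-dimensional normed space. Every Lipschitz map $f:K\to E$ is a uniform limit of flat maps with Lipschitz constant at most $2\operatorname{Lip}f$.

**Proof.** It may be assumed that $f$ vanishes at the base point. Let $V=\mathrm{lip}_0(K)$, so that $V^{**}=\mathrm{Lip}_0(K)$ by Theorem 2.2. Apply Theorem 2.3 with

$$G=\{e^*\circ f:e^*\in E^*\}$$

and with $F$ spanned by the evaluations at the points of a finite $\delta$-net of $K$. Define $\tilde f:K\to E$ by

$$e^*\circ\tilde f=T(e^*\circ f)\qquad\text{for all }e^*\in E^*.$$

Each coordinate of $\tilde f$ is flat, so $\tilde f$ is flat. Also $\operatorname{Lip}\tilde f\le2\operatorname{Lip}f$, and $\tilde f=f$ on the net. Hence $\sup\|\tilde f-f\|\le3\delta\operatorname{Lip}f$. ∎

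**Lemma 4.2.** Let $W$ be a Banach space with a monotone Schauder basis and partial-sum projections $P_n$. Let $K\subseteq W$ be compact and purely 1-unrectifiable, with at least two points. Fix an integer $M\ge2$ and a number $0<\eta\le1/2$.

Then there are flat maps $g_k:K\to E_k=P_{n_k}W$, $k\ge1$, with $\sum\sup\|g_k\|<\infty$ and the following property. For distinct $a,b\in K$, write $\rho=\|a-b\|$ and $\Delta g=g(a)-g(b)$. There is an $m\ge1$ such that

(i) $\|\Delta g_k-(a-b)\|\le\eta\rho$ for $m<k<m+M$;

(ii) $\|\Delta g_k\|\le4\rho$ for $k=m$ and $k=m+M$;

(iii) the sum of $\|\Delta g_k\|$ over all other $k$ is at most $\eta\rho$.

**Proof.** Put $\eta_j=2^{-j-1}\eta$ for $j\ge1$, and let $r_0=\operatorname{diam}K$. The $P_n$ have norm 1 and converge to the identity uniformly on $K$.

Suppose that $r_{j-1}$ has been chosen. By Lemma 4.1, there are $n_j$, larger than the preceding indices, and a flat map $f_j:K\to P_{n_j}W$ such that

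$$\operatorname{Lip}f_j\le2,\qquad \sup_{a\in K}\|f_j(a)-a\|\le\eta_jr_{j-1}/2 .$$

By flatness, there is $0<r_j\le r_{j-1}/2$ such that $\|\Delta f_j\|\le\eta_j\rho$ whenever $\rho\le r_j$.

Set $f_j=0$ and $\eta_j=0$ for $j\le0$, and define

$$g_k=f_k-f_{k-M}.$$

For $k>M$, one has $\sup\|g_k\|\le(\eta_k+\eta_{k-M})r_0/2$, which is summable.

Given $a\neq b$, choose $m$ with $r_m<\rho\le r_{m-1}$. Then

$$\|\Delta f_j\|\le\eta_j\rho\quad\text{for }j<m,\qquad \|\Delta f_j-(a-b)\|\le\eta_j\rho\quad\text{for }j>m,$$

and $\|\Delta f_m\|\le2\rho$. Since $2\sum\eta_j=\eta$, these estimates give (i), (ii), and (iii). ∎

**Theorem 4.1.** Let $K$ be a nonempty compact purely 1-unrectifiable metric space. There is a bi-Lipschitz map of $K$ onto a Bender set in $X$ in each of the following cases:

(a) $K$ lies in a Hilbert space, and $X$ is any infinite-dimensional Banach space;

(b) $K$ is arbitrary, and $X$ has no finite cotype;

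(c) $K\subseteq\ell_p$ and $X=\ell_p$, where $1\le p<\infty$;

(d) $K$ is arbitrary, and $X$ is the reflexive space $(\bigoplus_n\ell_\infty^n)_{\ell_2}$.

In (a) and (b), the distortion can be made at most 168. In (c) and (d), it can be made arbitrarily close to 1.

**Proof.** A single point is a Bender set, so assume that $K$ has at least two points. Embed $K$ isometrically in $W=\ell_2$ in case (a), and take $W=\ell_p$ in case (c). In cases (b) and (d), embed $K$ isometrically in $W=C[0,1]$ with the Faber–Schauder basis; then $P_nW$ is isometric to $\ell_\infty^n$.

*Cases (a) and (b).* Apply Lemma 4.2 with $M=2$ and $\eta=1/2$. Next apply Theorem 2.4 and Remark 2.3 to the sequence $E_1,R,E_2,R,\dots$, and denote the embedding of $E_k$ by $T_k$. Theorem 3.1, applied to the maps $T_kg_k$, yields

$$\Phi=\sum T_kg_k+\sum\psi_ne_n,$$

whose image is a Bender set.

By Lemma 4.2, $\sum\|\Delta g_k\|\le10\rho$, so $\|\Delta\Phi\|\le21\rho$. Projection onto $T_{m+1}E_{m+1}$ gives

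$$\|\Delta\Phi\|\ge\|\Delta g_{m+1}\|/4\ge\rho/8 .$$

*Cases (c) and (d).* Put $p=2$ in case (d), and apply Lemma 4.2 with any $M$ and $\eta$. Place the $E_k$ isometrically on disjoint sets of coordinates in case (c), or in distinct summands in case (d). Leave infinitely many coordinates or summands unused, and place the $e_n$ there, one in each.

The map $\Phi$ of Theorem 3.1 then satisfies

$$\|\Delta\Phi\|^p=\sum\|\Delta g_k\|^p+\sum|\Delta\psi_n|^p .$$

Therefore

$$(M-1)(1-\eta)^p\le\|\Delta\Phi\|^p/\rho^p\le(M-1)(1+\eta)^p+2\cdot4^p+2 .$$

The ratio of the two bounds tends to 1 as $M\to\infty$ and $\eta\to0$. ∎

**Remark 4.1.** Placing different scales of a metric space in different blocks of a Schauder decomposition is a known device; see Baudier and Lancien (Ref. 9). They embed compact spaces of types (a) and (b), without any assumption on rectifiability, by maps which fall just short of being bi-Lipschitz. In Lemma 4.2, flatness makes the sum over the inactive scales negligible, and this removes the loss.

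**Corollary 4.1.** Every nonempty compact metrizable space is homeomorphic to a Bender set in every infinite-dimensional Banach space.

**Proof.** Embed the space topologically in $\ell_2$, let $d$ be the induced metric, and fix $0<\theta<1$. By a theorem of Schoenberg (Ref. 10), the metric $d^\theta$ embeds isometrically in Hilbert space. In view of Theorem 4.1(a), it remains to check that $d^\theta$ is purely 1-unrectifiable.

Otherwise there are a set $P\subseteq R$ of positive measure, a map $\gamma$, and positive constants $c,c'$ with

$$c|s-t|^{1/\theta}\le d(\gamma(s),\gamma(t))\le c'|s-t|^{1/\theta}\qquad\text{for } s,t\in P .$$

Let $\eta>0$. Near a density point of $P$, some $s<t$ are joined by an increasing chain in $P$ with steps at most $\eta(t-s)$. The triangle inequality gives $c\le c'\eta^{1/\theta-1}$, which is false for small $\eta$. ∎

## 5. Necessary Conditions and Continuous Multipliers

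A Banach space $X$ has the Radon–Nikodým property iff every Lipschitz map from $[0,1]$ to $X$ is differentiable almost everywhere (Ref. 11, Chapter 5). Reflexive spaces and $\ell_1$ have this property.

**Theorem 5.1.** For a Banach space $X$, the following are equivalent:

(i) $X$ has the Radon–Nikodým property;

(ii) $N(h)$ is purely 1-unrectifiable for every rigid map $h$ on $X$;

(iii) $N(h)$ is purely 1-unrectifiable for every rigid $C^1$ map $h$ on $X$ whose null set is compact.

**Proof.** Assume (i), and suppose that $\gamma:P\to N(h)$ is bi-Lipschitz, where $P\subseteq R$ is compact and has positive measure. Extend $\gamma$ affinely across the gaps of $P$. The extension is differentiable at some density point $t\in P$, and $\gamma'(t)\ne0$ because $\gamma|_P$ is bi-Lipschitz. Since $\gamma'(t)\in\mathrm{LC}[N(h);\gamma(t)]$, Remark 2.1 shows that $h$ is not rigid. Thus (i) implies (ii), and (ii) clearly implies (iii).

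Now let $\gamma:[0,1]\to X$ be Lipschitz and nondifferentiable on a set of positive measure. Let $X_0$ be the closed span of its range. Choose $x_i^*\in X^*$ which separate the points of $X_0$ and satisfy $\sum\|x_i^*\|\le1$. Put

$$J=(x_i^*):X\to\ell_2,\qquad\sigma=J\gamma .$$

The curve $\sigma$ is differentiable almost everywhere. Let $G$ be the set of $t$ for which $\sigma'(t)$ exists and lies in $JX_0$.

It will first be shown that $\gamma$ is differentiable almost everywhere on $G$. By the Lusin–Suslin theorem (Ref. 12, Section 15), $G$ is a Borel set and $w=(J|_{X_0})^{-1}\sigma'$ is a Borel map on it. The formula $U1_{[s,t]}=\gamma(t)-\gamma(s)$ defines a bounded operator $U:L^1[0,1]\to X_0$, and $JU\phi=\int\phi\,\sigma'$.

Let $G_n=\{t\in G:\|w(t)\|\le n\}$. Since $J$ is injective on $X_0$, one has $U1_B=\int_Bw$ for every Borel set $B\subseteq G_n$. Hence

$$\Big\|\gamma(t)-\gamma(s)-\int_{[s,t]\cap G_n}w\Big\|\le\|U\|\,\big|[s,t]\setminus G_n\big| .$$

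Lebesgue's differentiation theorem now shows that $\gamma$ is differentiable at almost every point of each $G_n$.

Consequently, there is a set $P$ of positive measure on which $\sigma'$ exists and lies outside $JX_0$. In particular, $\sigma'\ne0$ on $P$. After shrinking $P$ and renumbering the coordinates, $\sigma_1'\neq0$ on $P$.

By the theorems of Lusin and Egorov, $P$ may be taken compact and of positive measure, with $\sigma'$ continuous on $P$ and the difference quotients converging uniformly there. Whitney's extension theorem on the line gives a $C^1$ curve $\tau:R\to\ell_2$ with $\tau=\sigma$ and $\tau'=\sigma'$ on $P$. Shrink $P$ once more, so that it lies in a compact interval $I$ on which $\tau_1'$ has no zero. Then $\tau=\Gamma\circ\tau_1$ on $I$ for some $C^1$ map $\Gamma:R\to\ell_2$.

Choose a real $C^1$ function $\chi$ with null set $\tau_1(P)$. With $Q:X\to X/X_0$ the quotient map, define

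$$h(x)=\big(Qx,\ Jx-\Gamma(x_1^*x),\ \chi(x_1^*x)\big).$$

Then $h$ is $C^1$ and $N(h)=\gamma(P)$. The map $\gamma|_P$ is bi-Lipschitz, because $x_1^*\gamma=\tau_1$ is bi-Lipschitz on $P$.

If $t\in P$ and $Dh(\gamma(t))k=0$, then $k\in X_0$ and $Jk$ is a multiple of $\sigma'(t)$. As $\sigma'(t)\notin JX_0$, it follows that $Jk=0$, and so $k=0$. Thus $h$ is rigid, and (iii) fails. ∎

The question of Section 1 can now be answered.

**Corollary 5.1.** Let $X$ be an infinite-dimensional Hilbert space, or $\ell_p$ with $1\le p<\infty$, or a Banach space with the Radon–Nikodým property and no finite cotype. For a nonempty compact set $K\subseteq X$, the following are equivalent:

(i) $K$ is bi-Lipschitz equivalent to the null set of a rigid map on $X$;

(ii) $K$ is bi-Lipschitz equivalent to a Bender set in $X$;

(iii) $K$ is purely 1-unrectifiable.

In the last class of spaces, $K$ may be any nonempty compact metric space.

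**Proof.** Theorem 5.1 shows that (i) implies (iii), and Theorem 4.1 shows that (iii) implies (ii). By definition, (ii) implies (i). ∎

Continuous multipliers behave quite differently on Bender sets of small dimension. The proof of the next theorem is the usual covering argument of Sard type.

**Theorem 5.2.** Let $S=N(h)$ be a Bender set, with $h$ as in Definition 2.2, and assume that $S$ has two-dimensional Hausdorff measure zero. Let $f:X\to R$ have a locally Lipschitz Fréchet derivative. Let $\Sigma$ be the set of $x\in S$ for which

$$\eta Df(x)+z^*Dh(x)=0$$

for some $\eta\in R$ and $z^*\in Z^*$, not both zero. Then $f(\Sigma)$ has Lebesgue measure zero.

**Proof.** Let $x\in\Sigma$. Since the range of $Dh(x)$ is dense, one may take $\eta=1$. The function $f+z^*h$ agrees with $f$ on $S$, and its derivative is locally Lipschitz and vanishes at $x$. Hence $x$ belongs to one of the sets

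$$\Sigma_n=\{x\in S:|f(y)-f(x)|\le n\|y-x\|^2\text{ for all }y\in S\text{ with }\|y-x\|\le1/n\}.$$

A subset of $\Sigma_n$ of diameter $\delta\le1/n$ has an image of diameter at most $n\delta^2$. So each $f(\Sigma_n)$ is a null set. ∎

**Corollary 5.2.** Every infinite-dimensional Banach space contains an arc $S$, defined by a quadratic constraint, with the following property. For each cost $f$ with a locally Lipschitz Fréchet derivative, the multiplier rule holds at every point of $S$ with $\eta=1$ and some $z'\in Z'$. However, for almost every $c$, no point of $S\cap f^{-1}(c)$ has continuous multipliers which are not both zero.

**Proof.** The interval $[0,1]$ with the metric $|s-t|^{3/4}$ has Hausdorff dimension $4/3$. By the proof of Corollary 4.1, it is bi-Lipschitz equivalent to a Bender set in the given space. Apply Theorems 2.1 and 5.2. ∎

## 6. Examples

The first example displays the mechanism of Theorem 3.1 in its simplest form. The other two show that certain restrictions in the preceding results are needed.

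**Example 6.1.** Let $X$ be the space $\ell_2$ or $c_0$ of complex sequences $(x_j)_{j\ge0}$, regarded as a real space. Impose the equations

$$|x_0|^2=1,\qquad x_{j+1}=2^{j-1}x_j^2\quad\text{for } j\ge0 .$$

The feasible set is the simple closed curve

$$S=\{(2^{-j}\zeta^{2^j})_j:|\zeta|=1\}.$$

The linearized equations are triangular and independent. Their solutions are the real multiples of $(\sqrt{-1}\,\zeta^{2^j})_j$, and only the zero multiple lies in $X$. By Lemma 3.1, $S$ is a Bender set.

**Remark 6.1.** (i) Every point of $S$ has a multiplier for the cost $\operatorname{Re}x_0$, which takes all values in $[-1,1]$. This resembles Whitney's function which is nonconstant on an arc of critical points (Ref. 13). Here the cost is linear and the constraint is quadratic.

(ii) In $c_0$, the parametrization of $S$ by $\zeta$ is bi-Lipschitz. So, without the Radon–Nikodým property, even a Bender set may be a rectifiable curve.

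**Example 6.2.** Let $e$ be a unit vector of $\ell_2$, and let

$$K=\{0\}\cup\{e/n:n\ge1\}.$$

This set is compact and purely 1-unrectifiable. Any isometric copy of $K$ in $\ell_2$ lies on a line, and so has a nonzero local cone at its accumulation point. By Remark 2.1, no such copy is the null set of a rigid map.

**Remark 6.2.** The passage to an equivalent set cannot be omitted from Corollary 5.1, and distortion 1 is not attainable in general in Theorem 4.1(c).

**Example 6.3.** Define $h:L^2[0,1]\to L^1[0,1]$ and $f:L^2[0,1]\to R$ by

$$h(x)=x^2-x,\qquad f(x)=\int_0^1x .$$

The null set of $h$ consists of the indicator functions. At each of them, $Dh(x)k=(2x-1)k$ with $|2x-1|=1$, so $N(h)$ is a Bender set. The continuous functional

$$z^*(y)=-\int_0^1(2x-1)\,y$$

satisfies $Df(x)+z^*Dh(x)=0$.

**Remark 6.3.** In this example, $f(\Sigma)=[0,1]$. The hypothesis on Hausdorff measure therefore cannot be dropped from Theorem 5.2.
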